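\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C^\star}
\newcommand{\fs}{f^\star}
\newcommand{\gs}{g^\star}
\newcommand{\MN}{\operatorname{M^4N}}
\newcommand{\rd}{\operatorname{round}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
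\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Sharp Comparison Inequalities and One-Pass Learning\\ for Max-Min Margin Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-min margin Markov networks ($\MN$) are a convex method for structured prediction. Their finite-sample guarantee, due to Nowak-Vila, Bach and Rudi, is an excess risk of order $C/\sqrt n$ after $O(n^{3/2})$ projection-oracle calls, where $C$ is the constant of a comparison inequality proved under a restrictive condition on the loss. We improve both the constant and the cost. For every finite loss, we determine the smallest constant that a deterministic decoder can achieve. For permutations of $M$ items it equals $2$ under Spearman's loss and $\lfloor (M+1)^2/4\rfloor$ under the Hamming loss, for which the usual argmax decoder turns out to be inconsistent. We then give an algorithm that reaches excess risk $O(1/\sqrt n)$ with $n$ Euclidean projections. A linear cost had previously been supported only by experiments. Our bound holds for every loss and contains no comparison constant. It is minimax optimal, up to an absolute factor, for the 0-1 loss and for the Hamming losses on sequences and permutations.
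\end{abstract}

\section{Introduction}

In structured prediction the outputs are combinatorial objects, such as sequences or permutations, and errors are measured by a loss that reflects their structure. Learning is usually carried out with a convex surrogate of this loss. A complete guarantee then has two parts: a \emph{comparison inequality}, which converts excess surrogate risk into excess risk, and an algorithm that makes the excess surrogate risk small with few calls to a combinatorial oracle.

The structural SVM can be inconsistent already for three classes \citep{liu}. Building on the adversarial formulation of \citet{fathony}, \citet{nbr} replaced its margin by a max-min margin. They proved a linear comparison inequality for symmetric losses under which an optimal output always has probability at least $1/C$ (their Theorem~3.3). From it they obtained an excess risk of order $C\|\phi(\fs)\|_\calG/\sqrt n$ with $O(n^{3/2})$ projections onto the marginal polytope (their Theorems~3.4 and~5.2). The appeal of this bound is that it asks for regularity of the Bayes predictor $\fs$ only, and not of the conditional distribution. Their experiments with warm starts suggested that $O(n)$ projections are enough, and they left a proof of linear cost open.

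Later work concentrated on the comparison inequality. \citet{fw} showed that every consistent pair of a polyhedral surrogate and a decoder satisfies a linear one. The closest result to ours is that of \citet{cao}, whose convolutional Fenchel--Young losses include the max-min loss. For arbitrary finite losses they obtain the constant $1$ with a randomized decoder, and the constant $\dim L+1$ with a deterministic one, where $\dim L$ is the affine dimension of the loss vectors. Computing a gradient of these losses still requires an inner minimization over distributions on the outputs. \citet{mz} prove linear inequalities for a different family of surrogates. The losses of \citet{blondel} need one projection per gradient, but they estimate conditional moments and have a square-root comparison inequality. To our knowledge, neither the optimal constant nor the linear cost has been established. Our contributions are the following.
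\begin{itemize}[leftmargin=*]
\item[-] In Theorem~\ref{th:sharp} we find the optimal constant $\Cs$ for every loss. No other deterministic decoder, and no other convex surrogate that embeds the loss, does better. Proposition~\ref{prop:values} computes $\Cs$ for the standard tasks.
\item[-] In Section~\ref{sec:argmax} we show that the hypothesis of \citet{nbr} forces $C\ge|\calY|$, and we correct the constant and the decoder proposed there for ranking.
\item[-] In Theorem~\ref{th:main} we bring both the max-min risk and the task risk within $O(1/\sqrt n)$ of their optima with one Euclidean projection per sample. The factor $C$ disappears, even for deterministic predictors (Corollary~\ref{cor:det}). Theorem~\ref{th:lower} gives a matching lower bound. For factor graphs and for ranking, sorting replaces the projection.
\end{itemize}

\section{Surrogate Methods for Structured Prediction}

We work in the setting of \citet{nbr}. The output space $\calY$ is finite, $\phi:\calY\to\R^k$ is an embedding, and $\calM=\operatorname{hull}(\phi(\calY))$ is the marginal polytope. Predicting $z$ when the label is $y$ costs
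\[
L(z,y)=\phi(z)^\top A\phi(y)+a .
\]
Every loss has this form for the one-hot embedding. The constant $a$ cancels in excess risks, so we take $a=0$ in general arguments. We do not assume that $L$ is symmetric or non-degenerate. The data $(x_t,y_t)_{t\le n}$ are i.i.d.\ with law $\rho$, and $\fs$ minimizes $\calE(f)=\E L(f(x),y)$ over measurable $f:\calX\to\calY$.

\begin{example}[Factor graphs]\label{ex:fg}
Here $\calY=[R]^M$ and $L(z,y)=\frac1M\sum_m L_m(z_m,y_m)$. The embedding consists of the unary blocks $e_{y_m}\in\R^R$, possibly followed by blocks for larger factors. The matrix $A$ has diagonal blocks $L_m/M$ on the unary coordinates and is zero elsewhere.
\end{example}

\begin{example}[Ranking and matching]\label{ex:rank}
Here $\calY=\calS_M$, $\phi(\sigma)=P_\sigma$ is the permutation matrix, and $\calM$ is the set of doubly stochastic matrices. The Hamming loss is $L(\sigma,\tau)=1-\langle P_\sigma,P_\tau\rangle/M$, so $A=-I/M$.
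\end{example}

\paragraph{Lotteries.} A \emph{lottery} is an element of the simplex $\Delta_\calY$. We identify outputs with point masses, extend $L$ bilinearly to pairs of lotteries, and write
\[
\ell(q)=\min_{z\in\calY}L(z,q),\qquad \delta\ell(\alpha,q)=L(\alpha,q)-\ell(q)\ge 0 .
\]
A randomized predictor $F:\calX\to\Delta_\calY$ has risk $\calE(F)=\E L(F(x),y)$. For $\nu\in\calM$ we fix a lottery $\alpha_\nu$ with $\E_{z\sim\alpha_\nu}\phi(z)=\nu$, measurably in $\nu$, for instance by triangulating $\calM$. Thus $L(\alpha_\nu,y)=\nu^\top A\phi(y)$.

\section{Max-Min Surrogate Loss}

The max-min loss is $S(v,y)=\Omega^*(v)-v^\top\phi(y)$ for $v\in\R^k$, where, by the minimax theorem,
\begin{equation}\label{eq:omega}
\Omega^*(v)=\max_{\mu\in\calM}\min_{\nu\in\calM}\,(\nu^\top A\mu+v^\top\mu)=\min_{\nu\in\calM}\max_{\mu\in\calM}\,(\nu^\top A\mu+v^\top\mu).
\end{equation}
Its risk is $\calR(g)=\E S(g(x),y)$. Let $\nu(v)$ be the minimizer of least norm in the last expression. Taking $\mu=\phi(y)$ and $\nu=\phi(z)$, respectively, gives
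\begin{equation}\label{eq:sandwich}
L(\alpha_{\nu(v)},y)\le S(v,y),\qquad S(-A^\top\phi(z),y)\le L(z,y).
\end{equation}
It follows that $\min_v\E_{y\sim q}S(v,y)=\ell(q)$, that $\gs=-A^\top\phi(\fs)$ minimizes $\calR$, and that $\calR(\gs)=\calE(\fs)$. These facts are known. So is the consequence that sampling from $\alpha_{\nu(v)}$ gives a comparison inequality with constant $1$ \citep{cao}; see also \citet{sakaue} on randomized decoding. We now determine the exact price of decoding to a single output.

\subsection{Comparison Inequality}

\begin{definition}[Rounding constant]
Write $\beta\preceq\alpha$ if $L(\beta,y)\le L(\alpha,y)$ for all $y\in\calY$, and let
\[
w_z(\alpha)=\max\{\beta_z:\beta\in\Delta_\calY,\ \beta\preceq\alpha\},\qquad
\frac1{\Cs}=\inf_{\alpha\in\Delta_\calY}\max_{z\in\calY}w_z(\alpha).
\]
Let $\rd(\alpha)$ be the first maximizer of $z\mapsto w_z(\alpha)$ in a fixed ordering of $\calY$, and define the decoder $d^\star(v)=\rd(\alpha_{\nu(v)})$.
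\end{definition}

In words, any lottery can be exchanged for one that is no worse on any label and has an atom of mass at least $1/\Cs$. The constant depends on $L$ but not on the embedding. The idea of maximizing the weight of an output over decompositions appears, as a sufficient condition, in Appendices~C.3 and~C.4 of \citet{nbr}.

\begin{theorem}[Sharp comparison inequality]\label{th:sharp}
Let $L$ be any loss on a finite output space.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\rho$ and every measurable $g:\calX\to\R^k$,
\[
\calE(d^\star\circ g)-\calE(\fs)\le \Cs\big(\calR(g)-\calR(\gs)\big).
\]
\item Let $S':\R^p\times\calY\to\R$ be convex in its first argument, with risk $\calR'$. Suppose that $\inf_v\E_{y\sim q}S'(v,y)=\ell(q)$ for all $q$, and that for each $z$ some $e(z)\in\R^p$ satisfies $S'(e(z),\cdot)\le L(z,\cdot)$. If a decoder $d:\R^p\to\calY$ and a constant $C\ge1$ satisfy
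\[
\calE(d\circ g)-\calE(\fs)\le C\big(\calR'(g)-\inf\calR'\big)\quad\text{for all $\rho$ and $g$,}
\]
then $C\ge\Cs$.
\item We have $\Cs\le\dim L+1$, where $\dim L\le\operatorname{rank}A$ is the affine dimension of $\{L(z,\cdot):z\in\calY\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
Excess risks are non-negative, so an atom of mass $t$ has at most $1/t$ times the excess risk of its lottery. This gives (a). The minimax theorem reverses the implication: if $t\,\delta\ell(z,\cdot)\le\delta\ell(\alpha,\cdot)$, then $w_z(\alpha)\ge t$. Applying this to the output decoded from $\sum_z\alpha_ze(z)$ gives (b). Appendix~\ref{app:sharp} has the full proof.
\end{proof}

By \eqref{eq:sandwich}, part (b) covers the max-min loss. It also covers every convex loss that embeds $L$ in the sense of \citet{ffw}. Part (c) recovers the constant of \citet{cao}, which can be far from optimal.

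\subsection{The Constant for Specific Losses}

\begin{proposition}[Values of $\Cs$]\label{prop:values}
In Example~\ref{ex:fg}, $\Cs(L)=\max_m\Cs(L_m)$. Moreover, for $R,M\ge2$ the constant takes the following values.
\begin{center}\upshape
\begin{tabular}{@{}llll@{}}
\toprule
Outputs & Loss & $\dim L+1$ & $\Cs$\\
\midrule
$[R]$ & 0-1 & $R$ & $R$\\
$[R]^M$ & Hamming & $M(R-1)+1$ & $R$\\
$[R]$ & absolute, $|z-y|$ & $R$ & $2$\\
$\calS_M$ & Spearman, $\sum_i(\sigma(i)-\tau(i))^2$ & $M$ & $2$\\
$\calS_M$ & Hamming & $(M-1)^2+1$ & $\lfloor (M+1)^2/4\rfloor$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, $\rd(\alpha_\nu)$ solves the bottleneck assignment problem $\max_\sigma\min_i\nu_{i\sigma(i)}$.
\end{proposition}

The upper bounds in the first two rows are due to \citet{duchi} and \citet{nbr}. The last two rows reduce to known geometric facts, which we reprove in Appendix~\ref{app:values}. One is that zonotopes are vertex generated \citep{afs}, and the other is a classical bound on diagonals of doubly stochastic matrices \citep[see][]{mr}.

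\section{Comparison with Argmax Decoding}\label{sec:argmax}

\paragraph{The earlier hypothesis.} Theorem~3.3 of \citet{nbr} gives the constant $C$ for the decoder $v\mapsto\argmax_y\phi(y)^\top v$ under the assumption
\begin{equation}\label{eq:H}
L\text{ is symmetric, and }\ \alpha_y\ge 1/C\ \text{ for all }\alpha\in\Delta_\calY\text{ and }y\in\argmin_zL(z,\alpha).\tag{H}
\end{equation}

\begin{proposition}[Scope of the hypothesis]\label{prop:H}
If \eqref{eq:H} holds, then $\Cs=|\calY|\le\min(C,k+1)$. Among three-class losses satisfying \eqref{eq:H}, the smallest admissible $C$ is unbounded.
\end{proposition}

Hence $\Cs$ never exceeds $C$ and can be arbitrarily smaller. Also, \eqref{eq:H} fails whenever $|\calY|>k+1$, which is the regime of structured prediction.

\paragraph{Ranking.} \citet{nbr} reach decomposable losses by a separate coordinatewise argument, and they state the constant $M$ for Example~\ref{ex:rank}. By Proposition~\ref{prop:values}, no deterministic decoder achieves that constant when $M\ge3$. For $M\geq 5$, the argmax decoder achieves no finite constant at all.

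\begin{proposition}[Inconsistency of argmax decoding]\label{prop:argmax}
Consider the Hamming loss on $\calS_M$ with $M\ge5$, under any embedding. There are a distribution $q$ of full support and a minimizer $v$ of $\E_{y\sim q}S(\cdot,y)$ such that $\argmax_y\phi(y)^\top v$ is a single permutation, and this permutation is not optimal for $q$.
\end{proposition}

The particular minimizer $\gs$ is decoded correctly, and the failure occurs at another one. The proposition also corrects the statement of \citet{nrb} that the max-min loss is always Fisher consistent under argmax decoding. \citet{fl} found a similar gap for the structural SVM. Both propositions are proved in Appendix~\ref{app:argmax}.

\section{Algorithm}

\subsection{Problem Formulation}

Let $\calG$ be an RKHS of functions $\calX\to\R^k$ with kernel $K$, and set
\[
\kappa=\sup_x\|K(x,x)\|_{\rm op}^{1/2},\qquad G=\max_{y\in\calY}\|A\phi(y)\|_2 .
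\]
The cost $n^{3/2}$ in \citet{nbr} arises because each of $O(n)$ steps solves the game \eqref{eq:omega} to accuracy $n^{-1/2}$. We will not solve this game at all. For scores of the form $v=-A^\top u$,
\begin{equation}\label{eq:reparam}
S(-A^\top u,y)=u^\top A\phi(y)+\min_{\nu\in\calM}\max_{c\in A\calM}(\nu-u)^\top c .
\end{equation}
If the adversary may choose $c$ in the whole ball of radius $G$, the second term becomes $G\operatorname{dist}(u,\calM)$, which takes one projection to compute. This raises the loss, but it does not raise the risk of $\phi(\fs)$. The next definition isolates the properties we use.

\begin{definition}[Exact penalty]\label{def:pen}
An exact penalty is a convex function $\Psi:\R^k\to\R$ together with a measurable map $\pi:\R^k\to\calM$ such that, for all $u\in\R^k$ and $y,z\in\calY$,
\[
\Psi(\phi(z))\le0,\qquad (\pi(u)-u)^\top A\phi(y)\le\Psi(u).
\]
We write $T(u,y)=u^\top A\phi(y)+\Psi(u)$, and we let $\Lambda>0$ be a common Euclidean Lipschitz constant of the functions $T(\cdot,y)$.
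\end{definition}

Exact penalization by a distance is classical. In online learning, \citet{co} used it to reduce constrained problems to unconstrained ones. What matters here is that it yields an upper bound on the max-min loss with the same Bayes risk.

\begin{lemma}[Majorization]\label{lem:maj}
For all $u$, $y$ and $z$,
\[
S(-A^\top u,y)\le T(u,y),\qquad L(\alpha_{\pi(u)},y)\le T(u,y),\qquad T(\phi(z),y)\le L(z,y).
\]
\end{lemma}
\begin{proof}
For the first inequality, take $\nu=\pi(u)$ in \eqref{eq:reparam} and note that the maximum over $A\calM$ is attained at some $A\phi(y')$. The other two restate Definition~\ref{def:pen}.
\end{proof}

\subsection{Derivation of the Algorithm}

By Lemma~\ref{lem:maj}, it is enough to make the $T$-risk of the estimator close to that of $\phi(\fs)$. Algorithm~\ref{alg} does so by online subgradient descent \citep{zink} followed by averaging \citep{ccg}. Subgradients are selected by a fixed measurable rule.

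\begin{algorithm}[ht]
\caption{One-pass $\MN$ with radius $B$}\label{alg}
\begin{algorithmic}
\STATE Set $h_1=0$ and $\eta=B/(\Lambda\kappa\sqrt n)$
\FOR{$t=1$ {\bfseries to} $n$}
\STATE Compute $p_t\in\partial\Psi(h_t(x_t))$ \hfill (one oracle call)
\STATE $\tilde h=h_t-\eta K(\cdot,x_t)\,(A\phi(y_t)+p_t)$
\STATE $h_{t+1}=\tilde h/\max(1,\|\tilde h\|_\calG/B)$
\ENDFOR
\STATE Set $\bar h=\frac1n\sum_{t=1}^nh_t$
\STATE Return the scores $\hat g=-A^\top\bar h$ and the predictor $\hat F(x)=\alpha_{\pi(\bar h(x))}$
\end{algorithmic}
\end{algorithm}

\subsection{Computation of the Oracle}

The Euclidean projection onto $\calM$ is the projection oracle of \citet{nbr} for the quadratic entropy. In their two structured examples, something cheaper is available.

\begin{proposition}[Penalties]\label{prop:pen}
There are exact penalties with the following constants and costs for computing $\pi(u)$ and an element of $\partial\Psi(u)$.
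\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every loss and embedding: $\Lambda=2G$, with one Euclidean projection onto $\calM$.
\item For Example~\ref{ex:fg}: $\Lambda=2G$, in time $O(MR\log R)$ whatever the tree-width. Here $\pi(u)$ is represented by a product distribution.
\item For Example~\ref{ex:rank}: $\Lambda=3G=3/\sqrt M$, in time $O(M^2\log M)$.
\end{enumerate}
\end{proposition}

The constructions are given in Appendix~\ref{app:pen}. Those for (b) and (c) are closed formulas, so training needs neither message passing nor Sinkhorn iterations.

\subsection{Statistical Analysis of the Algorithm}

\begin{theorem}[Generalization with $n$ oracle calls]\label{th:main}
Let $L$ be any loss and assume $\|\phi(\fs)\|_\calG\le B$. Run Algorithm~\ref{alg}, which makes $n$ oracle calls, with an exact penalty of constant $\Lambda$. For $\delta\in(0,1)$ set
\[
\varepsilon_n=\frac{\Lambda\kappa B}{\sqrt n}\Big(1+\sqrt{8\log(1/\delta)}\Big).
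\]
With probability at least $1-\delta$,
\[
\calR(\hat g)-\calR(\gs)\le\varepsilon_n,\qquad
\calE(\hat F)-\calE(\fs)\le\varepsilon_n,\qquad
\calE(\rd\circ\hat F)-\calE(\fs)\le\Cs\varepsilon_n .
\]
The same bounds hold in expectation with $\Lambda\kappa B/\sqrt n$ in place of $\varepsilon_n$. Without the assumption on $\fs$, they all hold after $\Lambda\,\E\|h(x)-\phi(\fs(x))\|_2$ is added to $\varepsilon_n$, for any fixed $h$ with $\|h\|_\calG\le B$.
\end{theorem}

Take the Euclidean penalty and $B=\|\phi(\fs)\|_\calG$, so that $\Lambda\le2\|A\|\max_y\|\phi(y)\|_2$. Then, for $\delta\le1/2$, $\varepsilon_n$ is at most an absolute constant times the bound in Theorem~5.2 of \citet{nbr} \emph{divided by $C$}. The hypothesis \eqref{eq:H} is no longer needed, and the number of projections falls from $O(n^{3/2})$ to $n$. Since the first inequality concerns the original max-min risk, it also gives their guarantee for the argmax decoder at linear cost whenever \eqref{eq:H} holds.

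The factor $\Cs$ is unavoidable in a comparison inequality for a decoder fixed in advance. A learner can nevertheless return a deterministic predictor without paying it. For $\omega\in(0,1)$, let $\hat f_\omega(x)$ be the $\omega$-quantile of $\hat F(x)$ in the fixed ordering of $\calY$.

\begin{corollary}[Deterministic predictors]\label{cor:det}
Assume $\|\phi(\fs)\|_\calG\le B$. For a single uniform seed $\omega$, the expected excess risk of $\hat f_\omega$ is at most $\Lambda\kappa B/\sqrt n$. Alternatively, draw $J=\lceil\log_2(1/\delta)\rceil$ independent seeds, and let $\hat f$ be the resulting predictor with the smallest loss on $n$ fresh samples. This takes $n$ further evaluations of $\pi$, and with probability at least $1-3\delta$,
\[
\calE(\hat f)-\calE(\fs)\le2\varepsilon_n+D_L\sqrt{\frac{2\log(J/\delta)}{n}},\qquad D_L=\max_{z,z',y}|L(z,y)-L(z',y)| .
\]
\end{corollary}

Predicting with $\hat F$ or $\hat f_\omega$ also requires writing $\pi(\bar h(x))$ as a lottery, a step we do not count as a projection. It is immediate for factor graphs, and it is a Birkhoff decomposition for rankings.

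Finally, the bound cannot be improved for the three basic tasks, whatever the computational budget. In each of them we use the decomposition with $a=1$ and $A=-I/\|\phi(y)\|_2^2$.

\begin{theorem}[Minimax optimality]\label{th:lower}
Let $R,M\ge2$. Consider the 0-1 loss on $[R]$, the Hamming loss on $[R]^M$ with unary embedding, or the Hamming loss on $\calS_M$. If $1\le GB\le\sqrt n$, there are an input space and a kernel with $\kappa=1$ for which every learning rule, randomized or not, has expected excess risk at least $GB/(16\sqrt n)$ under some $\rho$ with $\|\phi(\fs)\|_\calG\le B$.
\end{theorem}

Theorem~\ref{th:main} gives $2GB/\sqrt n$, so the two bounds agree within a factor $32$, uniformly in $n$, $B$, $M$ and $R$. The proofs are in Appendices~\ref{app:gen} and~\ref{app:lower}.

\section{Conclusion}

We determined the optimal comparison constant of the max-min loss for every finite task, and showed that one projection per sample suffices to learn at the rate $1/\sqrt n$ without that constant. The linear cost comes from a new algorithm. We have not analyzed the warm-started procedure of \citet{nbr}, and we report no experiments. When $\calM$ is accessible only through a non-Euclidean projection or a max-oracle, we do not know whether a dimension-free number of calls per sample is enough.

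\appendix
\section*{Organization of the Appendix}
Appendix~\ref{app:A} proves Theorem~\ref{th:sharp} and Propositions~\ref{prop:values}, \ref{prop:H} and~\ref{prop:argmax}. Appendix~\ref{app:pen} proves Proposition~\ref{prop:pen}. Appendix~\ref{app:gen} proves Theorem~\ref{th:main} and Corollary~\ref{cor:det}. Appendix~\ref{app:lower} proves Theorem~\ref{th:lower}.

\section{Theoretical Properties of the Surrogate}\label{app:A}

\subsection{Sharp Comparison Inequality}\label{app:sharp}

The decoder $d^\star$ is measurable. Indeed, each $w_z$ is upper semicontinuous because $\preceq$ is a closed relation on a compact set. Moreover, $\nu(v)$ is the limit, as $\epsilon\downarrow0$, of the unique minimizer obtained by adding $\epsilon\|\nu\|_2^2$ to the last objective in \eqref{eq:omega}, and that minimizer is continuous in $v$.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\textbf{(a)} Let $z=\rd(\alpha)$, and choose $\beta\preceq\alpha$ with $\beta_z\ge1/\Cs$. For every $q\in\Delta_\calY$,
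\begin{equation}\label{eq:round}
\delta\ell(\alpha,q)\ge\delta\ell(\beta,q)=\sum_{z'}\beta_{z'}\,\delta\ell(z',q)\ge\frac{1}{\Cs}\,\delta\ell(\rd(\alpha),q).
\end{equation}
For $\alpha=\alpha_{\nu(v)}$, the left side is at most $\E_{y\sim q}S(v,y)-\ell(q)$ by \eqref{eq:sandwich}. Take $v=g(x)$ and $q=\rho(\cdot|x)$, and integrate over $x$.

\textbf{(b)} Fix $\alpha\in\Delta_\calY$, and put $v=\sum_{z'}\alpha_{z'}e(z')$, $z=d(v)$ and $t=1/C\in(0,1]$. By convexity, $S'(v,y)\le L(\alpha,y)$ for all $y$. Apply the assumed inequality to $g\equiv v$ and to labels with law $q$ independent of $x$. This gives $t\,\delta\ell(z,q)\le\delta\ell(\alpha,q)$ for every $q$. Therefore
\[
\max_{q\in\Delta_\calY}\min_{\beta'\in\Delta_\calY}\big[tL(z,q)+(1-t)L(\beta',q)-L(\alpha,q)\big]
=\max_{q\in\Delta_\calY}\big[t\,\delta\ell(z,q)-\delta\ell(\alpha,q)\big]\le0 .
\]
By the minimax theorem, a single $\beta'$ makes the first bracket non-positive for all $q$. Writing $\delta_z$ for the point mass at $z$, we get $t\delta_z+(1-t)\beta'\preceq\alpha$, so $w_z(\alpha)\ge t$. Since $\alpha$ was arbitrary, $1/\Cs\ge1/C$.

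\textbf{(c)} By Carath\'eodory's theorem, $L(\alpha,\cdot)=L(\beta,\cdot)$ for some $\beta$ with at most $\dim L+1$ atoms. One of them has mass at least $1/(\dim L+1)$. The loss vectors are linear images of the vectors $A^\top\phi(z)$, so $\dim L\le\operatorname{rank}A$.
\end{proof}

\subsection{Computation of the Constants}\label{app:values}

We prove Proposition~\ref{prop:values} one loss at a time.

\paragraph{Decomposable losses.} Let $t=1/\max_m\Cs(L_m)$, and let $\alpha$ have marginals $\alpha_m$. For each $m$ there are $z_m$ and $\beta'_m$ with $t\delta_{z_m}+(1-t)\beta'_m\preceq\alpha_m$ for the loss $L_m$. The lottery $t\delta_{(z_1,\dots,z_M)}+(1-t)\bigotimes_m\beta'_m$ has these marginals, so it is $\preceq\alpha$. Hence $\Cs(L)\le1/t$.

Conversely, fix $m$ and a lottery $\alpha_m$. For $j\ne m$, fix a label $y_j$ and a minimizer $z_j$ of $L_j(\cdot,y_j)$. Let $\alpha$ have marginal $\alpha_m$ in coordinate $m$ and $\delta_{z_j}$ in each other coordinate $j$. Suppose $\beta\preceq\alpha$. On labels that equal $y_j$ for all $j\ne m$, the loss of $\beta$ in these coordinates is at least that of $\alpha$. Hence $\beta_m\preceq\alpha_m$. The largest atom of $\beta$ is at most that of $\beta_m$, so $\Cs(L)\ge\Cs(L_m)$.

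\paragraph{0-1 loss and Hamming loss on sequences.} For the 0-1 loss, $L(\alpha,y)=1-\alpha_y$, so $\beta\preceq\alpha$ forces $\beta=\alpha$. Thus $\Cs=R$. The Hamming loss on $[R]^M$ follows from the previous paragraph.

\paragraph{A lower bound of $2$.} Suppose $L$ is symmetric, zero on the diagonal and positive off it, as the absolute and Spearman losses are. Let $y\ne y'$ attain the smallest positive value $s$, and let $\alpha=(\delta_y+\delta_{y'})/2$. If $\beta\preceq\alpha$, then $s(1-\beta_y)\le L(\beta,y)\le s/2$, and similarly for $y'$. Thus $\beta=\alpha$, which gives $\Cs\ge2$.

\paragraph{Absolute loss.} Let $\alpha$ have mean $m$, and let $\beta$ be the lottery on $\{\lfloor m\rfloor,\lceil m\rceil\}$ with the same mean. For every integer $y$, Jensen's inequality gives $L(\beta,y)=|m-y|\le L(\alpha,y)$. Hence $\Cs\le2$.

\paragraph{Spearman's loss.} Take $\phi(\sigma)=(\sigma(1),\dots,\sigma(M))$ and $A=-2I$. Then $\calM$ is the permutahedron, a translate of the zonotope $\sum_{i<j}[e_i,e_j]$. We claim that every point $\nu$ of a zonotope $Z$ can be written as $(z+\nu')/2$, with $z$ a vertex and $\nu'\in Z$.

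The claim is trivial in dimension zero, and we proceed by induction on the dimension. Translate so that $Z=-Z$, and write $\nu=sb$ with $s\in[0,1]$ and $b$ in a proper face. Faces of zonotopes are zonotopes, so $b=(z+b')/2$ with $z$ a vertex of $Z$ and $b'\in Z$. Then $\nu=(z+\nu')/2$ with $\nu'=sb'+(1-s)(-z)\in Z$.

Consequently, every lottery has the same mean embedding, and so the same losses, as a lottery with an atom of mass at least $1/2$. Hence $\Cs\le2$.

\paragraph{Hamming loss on permutations.} Let $\nu$ and $\nu'$ be the mean permutation matrices of $\alpha$ and $\beta$. The relation $\beta\preceq\alpha$ says that $\langle\nu'-\nu,P_\sigma\rangle\ge0$ for all $\sigma$. These numbers average to zero over $\sigma$, so they all vanish. As $\nu'-\nu$ lies in the span of the $P_\sigma$, we conclude that $\beta\preceq\alpha$ if and only if $\nu'=\nu$. Birkhoff's theorem then gives
\[
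w_\sigma(\alpha)=\max\{t:\nu-tP_\sigma\ge0\}=\min_i\nu_{i\sigma(i)} .
\]

Let $N=\lfloor(M+1)^2/4\rfloor=\max\{rs:r+s=M+1\}$, with $r,s$ positive integers. Suppose that every permutation meets an entry of $\nu$ smaller than $1/N$. By Hall's theorem, some $r\times s$ submatrix with $r+s=M+1$ consists of such entries, so its sum is less than $rs/N\le1$. But its rows carry mass $r$ and the remaining columns carry mass $M-s=r-1$, so its sum is at least $1$. This contradiction shows that $\Cs\le N$.

For the converse, choose $r+s=M+1$ with $rs=N$. With $\mathbf 1$ denoting all-ones blocks, the matrix
\[
\nu=\begin{pmatrix}\frac1{rs}\mathbf 1_{r\times s}&\frac1r\mathbf 1_{r\times(r-1)}\\[3pt]\frac1s\mathbf 1_{(s-1)\times s}&0\end{pmatrix}
\]
is doubly stochastic. No permutation sends the first $r$ rows into the last $r-1$ columns, so each one meets an entry equal to $1/N$. Hence $\Cs\ge N$. \qed

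\subsection{Argmax Decoding}\label{app:argmax}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
Let $(p,q)$ be a saddle point of $\min_{p}\max_{q}L(p,q)$ over lotteries, with value $V$. Then $L(p,y)\le V$ for all $y$, with equality on the support of $q$. Every point in the support of $p$ is optimal for $q$, so by \eqref{eq:H} it lies in the support of $q$.

Let $y$ minimize $L(\cdot,p)=L(p,\cdot)$. By \eqref{eq:H} it lies in the support of $p$, so $L(p,y)=V$. Thus $L(\cdot,p)\equiv V$, and all outputs are optimal for $p$. Now \eqref{eq:H} gives $p_y\ge1/C$ for all $y$, whence $|\calY|\le C$.

Next, let $\beta\preceq\alpha$. Since $L(\beta,p)=V=L(\alpha,p)$ and $p$ has full support, we have $L(\beta,\cdot)=L(\alpha,\cdot)$. If $\beta\ne\alpha$, then for a suitable $s>0$ the vector $p'=p+s(\beta-\alpha)$ is a lottery with a zero coordinate. By symmetry $L(\cdot,p')\equiv V$, which contradicts \eqref{eq:H}. So $\beta=\alpha$, and $1/\Cs=\min_\alpha\max_z\alpha_z=1/|\calY|$. Theorem~\ref{th:sharp}(c) then gives $|\calY|\le k+1$.

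For the last claim, consider the metric with $L(1,2)=L(2,3)=1$ and $L(1,3)=2-\epsilon$, where $0<\epsilon<1$. All its triangle inequalities are strict, so an output of probability zero is strictly worse than the more likely of the other two. By compactness, \eqref{eq:H} holds for some finite $C$. All three outputs are optimal for $(1,\epsilon,1)/(2+\epsilon)$, so $C\ge1+2/\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:argmax}]
Put $m=M-1\ge4$, and let $q_0$ be uniform on $\{\sigma:\sigma(M)\ne M\}$. Its mean permutation matrix $\mu$ has entries $\mu_{MM}=0$, $\mu_{iM}=\mu_{Mi}=1/m$ and $\mu_{ij}=(m-1)/m^2$ for $i,j\le m$. Hence
\[
\langle P_\sigma,\mu\rangle=\begin{cases}1+1/m^2&\text{if }\sigma(M)\ne M,\\ 1-1/m&\text{if }\sigma(M)=M.\end{cases}
\]
The optimal permutations are therefore exactly those that move $M$. The same holds for the equal mixture $q$ of $q_0$ and the uniform law, and $q$ has full support.

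Let $\alpha$ be uniform on the transpositions $(i\;M)$, $i\le m$, and set $v=-A^\top\E_{z\sim\alpha}\phi(z)$. By \eqref{eq:sandwich}, $v$ is a convex combination of minimizers of $\E_{y\sim q}S(\cdot,y)$, so it is a minimizer too. Maximizing $\phi(\sigma)^\top v$ amounts to minimizing $L(\alpha,\sigma)$, that is, to maximizing $\langle P_\sigma,\nu\rangle$ for the mean permutation matrix $\nu$ of $\alpha$. The non-zero entries of $\nu$ are $\nu_{ii}=1-1/m$ and $\nu_{iM}=\nu_{Mi}=1/m$ for $i\le m$.

The identity scores $m-1$, and every other permutation fixing $M$ scores less. A permutation that moves $M$ scores at most
\[
\frac2m+(m-1)\Big(1-\frac1m\Big)=m-2+\frac3m<m-1 .
\]
So the argmax is the identity, which is not optimal for $q$.
\end{proof}

\section{Construction of the Exact Penalties}\label{app:pen}

\begin{proof}[Proof of Proposition~\ref{prop:pen}]
\textbf{(a)} Let $\pi$ be the Euclidean projection onto $\calM$, and let $\Psi(u)=G\|u-\pi(u)\|_2$. This function is convex, $G$-Lipschitz and zero on $\calM$. The second condition of Definition~\ref{def:pen} is the Cauchy--Schwarz inequality. A subgradient is $G(u-\pi(u))/\|u-\pi(u)\|_2$ outside $\calM$, and $0$ on $\calM$. The linear part of $T$ is $G$-Lipschitz, so we may take $\Lambda=2G$.

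\textbf{(b)} Let $\pi_m$ be the projection of the $m$-th unary block $u_m$ onto the simplex, which is computed by sorting. Set $\Psi(u)=G(\sum_m\|u_m-\pi_m\|_2^2)^{1/2}$, and let $\pi(u)$ be the mean embedding of $\bigotimes_m\pi_m$. Since $A\phi(y)$ vanishes outside the unary coordinates, the argument of (a) applies to those coordinates.

\textbf{(c)} For $w\in\R^M$ define
\[
\tau(w)=\max\Big\{0,\ \max_{\emptyset\ne I\subseteq[M]}\frac{\sum_{j\in I}w_j-1}{|I|}\Big\}.
\]
This is a maximum of affine functions whose gradients have norm at most $1$, so it is convex and $1$-Lipschitz. A maximizing set $I$, and thus a subgradient, is found by sorting $w$. Taking $I=\{j:w_j>\tau(w)\}$ when this set is non-empty shows that $\sum_j(w_j-\tau(w))_+\le1$.

For $u\in\R^{M\times M}$, let $a_i$ and $b_j$ be the values of $\tau$ at row $i$ and at column $j$. Set
\[
\Psi(u)=\frac1M\Big(\sum_ia_i+\sum_jb_j\Big),\qquad Q_{ij}=(u_{ij}-a_i-b_j)_+ .
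\]
The function $\Psi$ is convex and vanishes at permutation matrices. By Cauchy--Schwarz, each of the two sums is $\sqrt M$-Lipschitz in the Frobenius norm. As $G=1/\sqrt M$, we may take $\Lambda=3G$.

Because $a_i,b_j\ge0$, all row and column sums of $Q$ are at most $1$. We complete $Q$ by the rank-one correction of \citet{awr}. The deficits $r=\mathbf1-Q\mathbf1$ and $c=\mathbf1-Q^\top\mathbf1$ are non-negative and have a common sum $s$. Put $\pi(u)=Q+rc^\top/s$, or $\pi(u)=Q$ if $s=0$. This matrix is doubly stochastic and satisfies $\pi(u)_{ij}\ge u_{ij}-a_i-b_j$. Hence, for every $\sigma$,
\[
\langle\pi(u)-u,A\phi(\sigma)\rangle=\frac1M\sum_i(u-\pi(u))_{i\sigma(i)}\le\frac1M\sum_i(a_i+b_{\sigma(i)})=\Psi(u).\qedhere
\]
\end{proof}

\section{Generalization Bounds for the One-Pass Algorithm}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\calT(h)=\E\,T(h(x),y)$, and fix $h\in\calG$ with $\|h\|_\calG\le B$.

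\textbf{1st step. Regret.} Let $\xi_t=K(\cdot,x_t)(A\phi(y_t)+p_t)$ and $Z_t=T(h_t(x_t),y_t)-T(h(x_t),y_t)$. The vector $A\phi(y_t)+p_t$ is a subgradient of the $\Lambda$-Lipschitz function $T(\cdot,y_t)$ at $h_t(x_t)$. By the reproducing property, $\|\xi_t\|_\calG\le\Lambda\kappa$ and $Z_t\le\langle\xi_t,h_t-h\rangle_\calG$. The rescaling step is the projection onto a ball containing $h$, so
\[
\|h_{t+1}-h\|_\calG^2\le\|h_t-h\|_\calG^2-2\eta Z_t+\eta^2\Lambda^2\kappa^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^nZ_t\le\frac{\|h\|_\calG^2}{2\eta}+\frac{\eta n\Lambda^2\kappa^2}{2}\le\Lambda\kappa B\sqrt n .
\end{equation}

\textbf{2nd step. From regret to risk.} The iterate $h_t$ depends only on the first $t-1$ samples. Given those samples, $Z_t$ has mean $\calT(h_t)-\calT(h)$ and satisfies $|Z_t|\le2\Lambda\kappa B$. By convexity, \eqref{eq:regret} and the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
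\[
\calT(\bar h)-\calT(h)\le\frac1n\sum_{t=1}^n\big(\calT(h_t)-\calT(h)\big)\le\frac{\Lambda\kappa B}{\sqrt n}+\Lambda\kappa B\sqrt{\frac{8\log(1/\delta)}{n}}=\varepsilon_n .
\]
In expectation, the second term is absent.

\textbf{3rd step. Transfer to $\calR$ and $\calE$.} The third inequality of Lemma~\ref{lem:maj} and the Lipschitz property give
\[
\calT(h)\le\calE(\fs)+\Lambda\,\E\|h(x)-\phi(\fs(x))\|_2 .
\]
When $\|\phi(\fs)\|_\calG\le B$, we take $h=\phi(\fs)$ and the last term vanishes. The other two inequalities of the lemma give $\calR(\hat g)\le\calT(\bar h)$ and $\calE(\hat F)\le\calT(\bar h)$. Since $\calR(\gs)=\calE(\fs)$, the first two bounds follow. The third follows from the second by integrating \eqref{eq:round} with $\alpha=\hat F(x)$ and $q=\rho(\cdot|x)$.
\end{proof}

If no bound $B$ is known, one can omit the rescaling and use $\eta=1/(\Lambda\kappa\sqrt n)$. The first inequality in \eqref{eq:regret} still holds, and it gives the bounds in expectation with $\Lambda\kappa(1+\|\phi(\fs)\|_\calG^2)/(2\sqrt n)$ in place of $\varepsilon_n$.

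\begin{proof}[Proof of Corollary~\ref{cor:det}]
For uniform $\omega$, the output $\hat f_\omega(x)$ has law $\hat F(x)$. So $\E_\omega\calE(\hat f_\omega)=\calE(\hat F)$, which proves the first claim.

For the second, condition on a training sample with $\calE(\hat F)-\calE(\fs)\le\varepsilon_n$. Such samples have probability at least $1-\delta$. Excess risks are non-negative, so by Markov's inequality each seed has excess risk at most $2\varepsilon_n$ with probability at least $1/2$. With probability at least $1-2^{-J}\ge1-\delta$, the seed $\omega^\star$ of smallest risk has this property.

For each seed $\omega$, the variable $L(\hat f_\omega(x),y)-L(\hat f_{\omega^\star}(x),y)$ lies in $[-D_L,D_L]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ none of these $J$ variables has a mean exceeding its validation average by more than $D_L\sqrt{2\log(J/\delta)/n}$. For the selected seed this average is non-positive, and the bound follows. All seeds share the values of $\pi(\bar h(x))$, so validation takes $n$ evaluations of $\pi$.
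\end{proof}

\section{Minimax Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use Assouad's hypercube argument. In all three cases $\|\phi(y)\|_2=1/G$ for every $y$, the uncentered loss $L$ is a metric, and there are outputs $y^0,y^1$ with $L(y^0,y^1)=1$.

Let $N=\lfloor G^2B^2\rfloor$, so that $G^2B^2/2\le N\le n$. Take $\calX=[N]$ and $K(x,x')=1(x=x')I$. Then $\kappa=1$, and every $f:\calX\to\calY$ satisfies $\|\phi(f)\|_\calG^2=N/G^2\le B^2$.

Put $\gamma=\sqrt{N/(8n)}\le1/2$. For $b\in\{0,1\}^N$, define $\rho_b$ by drawing $x$ uniformly, and setting $y=y^{b_x}$ with probability $(1+\gamma)/2$ and $y=y^{1-b_x}$ otherwise. By the triangle inequality, the conditional risk of $z$ at $x$ is
\[
\frac{1-\gamma}{2}\big(L(z,y^0)+L(z,y^1)\big)+\gamma L(z,y^{b_x})\ge\frac{1-\gamma}{2}+\gamma L(z,y^{b_x}),
\]
with equality at $z=y^{b_x}$. So the excess risk of a predictor $F$ is at least $\frac\gamma N\sum_xL(F(x),y^{b_x})$.

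Let $b$ and $b'$ differ only at $x$, with $b_x=0$. Then
\[
\operatorname{KL}(\rho_b^{\otimes n}\,\|\,\rho_{b'}^{\otimes n})=\frac nN\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2n}{N}=\frac12 ,
\]
and by Pinsker's inequality the total variation distance is at most $1/2$. Let $F$ be the output of the learning rule, and let $W=\min\{1,L(F(x),y^0)\}\in[0,1]$. The triangle inequality gives $L(F(x),y^1)\ge1-W$, so
\[
\E_bL(F(x),y^0)+\E_{b'}L(F(x),y^1)\ge1+\E_bW-\E_{b'}W\ge\frac12 .
\]
Averaging over $b$ and $x$, some $\rho_b$ has expected excess risk at least $\gamma/4\ge GB/(16\sqrt n)$.
\end{proof}

\end{document}
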